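\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}

\title{The phase diagram of large-dimensional kernel interpolation\\ under optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $n\asymp d^\gamma$ independent uniform inputs on the sphere $\mathbb S^d$, kernel interpolation is inconsistent at integer $\gamma$. It is minimax optimal only in a thin part of the $(s,\gamma)$-plane, where $s$ is the source condition. We determine what remains of this phase diagram when the inputs may be chosen. Interpolation on $m$ great circles has, up to constants, the bias and variance of ridge regression with parameter $1/m$. Conversely, for kernels with regular Taylor coefficients, no design gives a better exponent. Under the best design the inconsistent phase disappears for $s>0$. Interpolation becomes minimax optimal for all $s\le1$ and all $\gamma$, and for $s<1$ it attains the Pinsker constant outside a discrete set of $\gamma$. For $s>1$ we identify the region in which no design, ridge penalty or sample weighting is optimal.
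\end{abstract}

\section{Introduction}

A predictor can fit noisy labels exactly and still generalize \cite{BLLT}. Minimum-norm kernel interpolation is a standard model for this `benign overfitting', partly because it describes very wide neural networks trained to zero loss \cite{JGH}.

With independent inputs, its behavior depends on the dimension. In fixed dimension it is inconsistent for common kernels \cite{RZ}, while for $n\asymp d^\gamma$ it can be consistent \cite{LRZ,GMMM}. For inner product kernels on the sphere and targets of smoothness $s$, Zhang, Lu and Lin \cite{ZLL} found the exact order of the generalization error:
\begin{equation}\label{iid}
d^{\lfloor\gamma\rfloor-\gamma}+d^{\gamma-\lfloor\gamma\rfloor-1}+d^{-(\lfloor\gamma\rfloor+1)s}.
\end{equation}
The resulting phase diagram is mostly unfavorable. The error is never of smaller order than $d^{-1/2}$, and it does not vanish at integer $\gamma$. It is sub-optimal whenever both $s$ and $\gamma$ exceed $1/2$.

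This diagram describes an estimator together with a sampling scheme, and it does not say which of the two is responsible. Suppose that we keep the kernel, the estimator, the noise and the uniform test distribution, but choose where the labels are observed. Which failures remain?

In this paper we show that choosing the inputs is worth as much as choosing a ridge parameter, and no more. For one direction, we spread the points evenly over $m$ great circles and prove that interpolation then behaves like ridge regression with parameter $1/m$. For example, when $s=1$ and $n\asymp d^3$, the error falls from order $1$ to the minimax order $d^{-2}$. For the other direction, we attach to an arbitrary point set one effective ridge parameter for each harmonic degree. A better design would need these parameters to grow with the degree, and we prove that they cannot. Figure~\ref{fig} shows the resulting phase diagram.

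\section{Preliminaries}

\subsection{Basic settings}

Let $\mu$ be the uniform distribution on $\mathbb S^d\subset\R^{d+1}$, and let $c_1d^\gamma\le n\le c_2d^\gamma$ for a fixed $\gamma>0$. A \emph{design} is a random tuple $X=(x_1,\dots,x_n)$ of distinct points of $\mathbb S^d$, with any joint law. We observe
\[
y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n.
\]
Here $f^*$ is continuous. The $\epsilon_i$ are independent of each other and of $X$, with mean zero and variance $\sigma^2>0$.

\begin{assumption}[Inner product kernel]\label{A1}
The kernel is $\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $d$, all $a_j>0$, and $\sum_ja_j\le1$.
\end{assumption}

Assumption~\ref{A1} is always in force. The next one is needed only for the converse.

\begin{assumption}[Regular coefficients]\label{A2}
For some $L\ge1$, either
\begin{itemize}
\item[(a)] $a_j\le La_{j+1}$ for all $j$; or
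\item[(b)] $\Phi\in C^\infty([-1,1])$ and $a_j\le L(j+1)^La_{j+1}$ for all $j$.
\end{itemize}
\end{assumption}

The kernel $(2-t)^{-1}$ and the Laplace kernel $e^{-\sqrt{2-2t}}$ satisfy (a). The Gaussian kernel $e^{t-1}$ satisfies (b).

All statements are for sufficiently large $d$. Constants in $\lesssim,\gtrsim,\asymp$ depend on $\Phi,\gamma,c_1,c_2$, and on $\delta$ where it appears. In statements about rates they also depend on $s$ and $\sigma$. Norms and inner products without a subscript are those of $L^2=L^2(\mu)$ for functions, and are Euclidean for vectors and tensors.

\subsection{Kernel interpolation estimator}

The reproducing kernel Hilbert space $\HH$ contains all polynomials, so the matrix $K=(\Phi(\langle x_i,x_j\rangle))_{ij}$ is invertible. For a nonnegative diagonal matrix $\Gamma$, put
\begin{equation}\label{est}
\hat f_\Gamma(x)=\sum_{i}\big((K+\Gamma)^{-1}y\big)_i\,\Phi(\langle x_i,x\rangle).
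\end{equation}
The choice $\Gamma=0$ gives the interpolant of least $\HH$-norm, denoted $\hat f_{\rm inter}$. The choice $\Gamma=n\lambda I$ is kernel ridge regression, and a general $\Gamma$ adds sample weights. We average over both design and noise, and write
\[
\E\|\hat f-f^*\|^2=\mathrm{bias}^2(\hat f)+\mathrm{var}(\hat f),\qquad \mathrm{bias}^2(\hat f)=\E\|\E(\hat f\mid X)-f^*\|^2.
\]

\subsection{Interpolation space}

Let $\Y_k$ be the space of spherical harmonics of degree $k$. Write $N_k$ for its dimension, $\Pi_k$ for the projection onto it, and $\mu_k$ for the eigenvalue of the kernel on it. For $s>0$, the continuous functions in the unit ball of the interpolation space $[\HH]^s$ form the class
\[
\mathcal F_s=\Big\{f\in C(\mathbb S^d):\ \sum_k\mu_k^{-s}\|\Pi_kf\|^2\le1\Big\}.
\]
Following \cite{ZLLL}, set
\[
\mathcal N_2(\lambda)=\sum_kN_k\Big(\frac{\mu_k}{\mu_k+\lambda}\Big)^2,\qquad
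\mathcal M_2(\lambda,f)=\sum_k\Big(\frac{\lambda}{\mu_k+\lambda}\Big)^2\|\Pi_kf\|^2.
\]
In that paper, $\sigma^2\mathcal N_2(\lambda)/n$ and $\mathcal M_2(\lambda,f^*)$ describe the variance and squared bias of ridge regression with independent inputs.

\subsection{Circle designs}

Fix $1\le m\le n$ and write $n=q_1+\dots+q_m$ with $q_i\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. Take the block diagonal $(d+1)\times(d+1)$ matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, padded by one zero if $d$ is even. Let $\Omega$ be its conjugate by a Haar orthogonal matrix. Independently, draw i.i.d.\ points $z_1,\dots,z_m\sim\mu$, and put $w_i=\Omega z_i/\|\Omega z_i\|$ and $U_i=(z_i,w_i)\in\R^{(d+1)\times2}$. The design points are
\[
x_i(\theta)=z_i\cos\theta+w_i\sin\theta,\qquad \theta=2\pi t/q_i,\quad 0\le t<q_i.
\]
For odd $d$, these great circles are fibres of a Hopf fibration. For $m=n$, the points are independent.

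We condition on the rotation invariant event that
\begin{itemize}
\item[(G1)] $\|U_i^\top U_{i'}\|_\op\le d^{-1/4}$ for all $i\ne i'$;
\item[(G2)] $\|f\|_{L^1}\le16\,m^{-1/2}\|f\|_\HH$ for every $f\in\HH$ that vanishes at $z_1,\dots,z_m$.
\end{itemize}
This event has probability at least $1/2$ by Lemma~\ref{event}. We call the conditioned law the \emph{$m$-circle design}. Each of its points has distribution $\mu$.

\section{Main results}

We first give the variance and bias on circles.

\begin{theorem}\label{T1}
Under the $m$-circle design, uniformly in $1\le m\le n$, $f^*$ and $\sigma$,
\[
\mathrm{var}(\hat f_{\rm inter})\asymp\frac{\sigma^2}{n}\,\mathcal N_2(1/m),\qquad
\mathrm{bias}^2(\hat f_{\rm inter})\asymp\mathcal M_2(1/m,f^*).
\]
\end{theorem}

The converse applies to any point set. We rotate the set at random, so that it cannot favor a particular target.

\begin{theorem}\label{T2}
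Let $X$ be any $n$ distinct points and $\Gamma$ any nonnegative diagonal matrix. Use the design $OX$, where $O$ is a Haar orthogonal matrix. Under Assumption~\ref{A2}(a) there is $\lambda=\lambda(X,\Gamma)\ge1/n$, with $\lambda\le1$ if $\Gamma=0$, such that for all $f^*$ and $\sigma$,
\[
\mathrm{var}(\hat f_\Gamma)\gtrsim\frac{\sigma^2}{n}\,\mathcal N_2(\lambda),\qquad
\mathrm{bias}^2(\hat f_\Gamma)\gtrsim\mathcal M_2(\lambda,f^*).
\]
Under Assumption~\ref{A2}(b), if $\mathrm{var}(\hat f_\Gamma)\le\sigma^2$, the same holds with a factor $d^{-\delta}$ in the bias bound, for any fixed $\delta>0$.
\end{theorem}

Thus, under (a), interpolation on any randomly rotated point set is matched up to constants by one circle design, simultaneously for all targets and noise levels.

To optimize over $m$, put $\tilde s=\min\{s,2\}$. Write $\gamma=p(1+\tilde s)+g$ with an integer $p\ge0$ and $0<g\le1+\tilde s$, and define
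\[
\zeta=p\tilde s+\min\Big\{g,\ \frac{g+1}2,\ \tilde s\Big\}.
\]

\begin{corollary}\label{C}
Let $s>0$ and $m=\lceil d^{\,p+\min\{g/2,(g+1)/4\}}\rceil$. The $m$-circle design satisfies $\sup_{f^*\in\mathcal F_s}\E\|\hat f_{\rm inter}-f^*\|^2\asymp d^{-\zeta}$. Under Assumption~\ref{A2}(a),
\[
\inf_{\rm designs}\ \sup_{f^*\in\mathcal F_s}\E\|\hat f_{\rm inter}-f^*\|^2\ \asymp\
\inf_{{\rm designs},\ \Gamma=\Gamma(X)}\ \sup_{f^*\in\mathcal F_s}\E\|\hat f_\Gamma-f^*\|^2\ \asymp\ d^{-\zeta}.
\]
Under Assumption~\ref{A2}(b), both infima equal $d^{-\zeta+o(1)}$.
\end{corollary}

Since $\zeta>0$, interpolation can be made consistent for all $s,\gamma>0$. Comparison with the minimax rate in Proposition~\ref{MM} shows that $d^{-\zeta}$ is optimal exactly when
\begin{equation}\label{region}
s\le1\qquad\text{or}\qquad j(1+s)-(2-s)_+\le\gamma\le j(1+\tilde s)+1\ \text{ for some integer }j\ge0.
\end{equation}

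\begin{figure}[htbp]
\centering
\begin{tikzpicture}[xscale=1.4,yscale=1.15]
\fill[blue!12] (0,0) rectangle (7,3.5);
\filldraw[fill=red!22] (1,3.5)--(1,1)--(3,2)--(4,3)--(4,2)--(3,1)--(6,2)--(7,2.5)--(7,3.5)--cycle;
\filldraw[fill=red!22] (5,1)--(7,2)--(7,1.5)--cycle;
\fill[blue!55] (0,0)--(0,3.5)--(.5,3.5)--(.5,.5)--(1,0)--cycle;
\foreach \k in {1,...,6}{\fill[blue!55] (\k,0)--({\k+.5},{.5/\k})--({\k+.5},{.5/(\k+1)})--({\k+1},0)--cycle;}
\draw[->] (0,0)--(7.3,0) node[right]{$\gamma$};
\draw[->] (0,0)--(0,3.7) node[above]{$s$};
\foreach \k in {1,...,7}{\node[below] at (\k,0) {$\k$};}
\foreach \k in {1,2,3}{\node[left] at (0,\k) {$\k$};}
\node at (4,3.25) {sub-optimal for every design};
\node at (4,.62) {optimal on circles};
\end{tikzpicture}
\caption{Kernel interpolation under Assumption~\ref{A2}. With independent inputs it is minimax optimal only in the dark blue region \cite{ZLL}. With the best design it is optimal in both blue regions.}
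\label{fig}
\end{figure}

For $s<1$, exact fitting need not cost even a constant factor.

\begin{theorem}\label{T3}
Let $0<s<1$ and suppose that $\gamma/(1+s)$ is not an integer. Fix $u$ with $\frac12\min\{g,s\}<u<\min\{g,\frac12\}$, and let $m=\lceil d^{p+u}\rceil$. Under the $m$-circle design,
\[
\sup_{f^*\in\mathcal F_s}\E\|\hat f_{\rm inter}-f^*\|^2=(1+o(1))\Big(\frac{\sigma^2N_p}{n}+\mu_{p+1}^s\Big).
\]
For Gaussian noise, this is the asymptotic minimax risk over all estimators and all designs.
\end{theorem}

Neighboring points on a circle are close, so $K$ is badly conditioned. The improvement in the exponent does not rely on this.

\begin{proposition}\label{sep}
For all $s,\delta>0$ there are $c>0$ and a design such that $|\langle x_i,x_j\rangle|\le d^{-c}$ for $i\ne j$, $K\succeq cI$, and $\sup_{f^*\in\mathcal F_s}\E\|\hat f_{\rm inter}-f^*\|^2\lesssim d^{-\zeta+\delta}$.
\end{proposition}

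\section{Discussion}

\subsection{Comparison with related works}

The closest work is \cite{ZLL}, whose rate \eqref{iid} corresponds to $m=n$ in Theorem~\ref{T1}. The exponent $\zeta$ was found for optimally tuned ridge regression in \cite{ZLLL}, where its gap to the minimax rate was identified as a saturation effect. Later papers treat general spectral algorithms \cite{LZLL}, the whole regularization path \cite{LLXH} and product kernels \cite{ZLCL}. All of them assume independent inputs. Our results show that $\zeta$ is reached without any penalty, and that saturation persists for arbitrary point sets and weights.

Shoham and Avron \cite{SA} propose design criteria and algorithms for overparameterized regression, including kernel interpolation. Fanuel, Schreurs and Suykens \cite{FSS} show that determinantal sampling regularizes the mean of an interpolant. Covariate shift can help linear interpolation \cite{MZFY}, and anisotropy can damp the peaks of the kernel learning curve \cite{RWL}. Haas et al.\ \cite{HHLS} obtain benign overfitting by adding spikes to the kernel, whereas our kernel is fixed. We know of no earlier determination of the best rate over all designs in this setting.

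Some tools are borrowed. Lemma~\ref{vanish} applies Mendelson's small-ball idea \cite{M}, and bounds of this type are familiar in sampling recovery \cite{KU}. The low-degree bias bound uses the doubling argument of kernel approximation \cite{S}. The main new steps are Lemmas~\ref{mono} and~\ref{spike}.

We do not know whether Assumption~\ref{A2} can be dropped from Theorem~\ref{T2}. Sequential designs, which depend on earlier labels, are not covered.

\subsection{Minimax lower bound}

To judge optimality fairly, competing estimators must also be allowed to choose their inputs. Write $\gamma=p_*(1+s)+g_*$ with an integer $p_*\ge0$ and $0<g_*\le1+s$. Put
\[
\mathcal P=\frac{\sigma^2N_{p_*}}n+\mu_{p_*+1}^s\asymp d^{-\zeta_*},\qquad
\zeta_*=p_*s+\min\{g_*,s\}=\min_{k\in\mathbb N}\max\{\gamma-k,ks\}.
\]
With independent inputs, the orthogonal series estimator of degree $p_*$ has risk $O(\mathcal P)$, and the sharp minimax constant is due to Lu, Ding, Zhang and Lin \cite{LDZL}. A standard argument shows that choosing the design does not lower this benchmark.

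\begin{proposition}\label{MM}
For Gaussian noise, every design and every estimator satisfy $\sup_{f^*\in\mathcal F_s}\E\|\hat f-f^*\|^2\gtrsim\mathcal P$. If $g_*<1+s$, the supremum is at least $(1-o(1))\mathcal P$.
\end{proposition}

\section{Proof}

\subsection{More notations}

Fix an orthonormal basis $\mathcal B_k$ of $\Y_k$. Let $\Psi_k=(\psi(x_i))_{i,\psi}\in\R^{n\times N_k}$ and $Z_k^x=\sum_{\psi\in\mathcal B_k}\psi(x)\psi$. The addition formula gives $Z_k^x(x')=N_kP_k(\langle x,x'\rangle)$, where the Gegenbauer polynomial $P_k$ satisfies $|P_k|\le P_k(1)=1$ on $[-1,1]$. In particular, $\|\Psi_k\|_\HS^2=nN_k$ for every $X$.

Let $Rf=(f(x_i))_i$, and let $A$ be the map $y\mapsto\hat f_\Gamma$ in \eqref{est}. Operator and Hilbert--Schmidt norms of function-valued maps refer to $L^2$. Given $X$, the variance is $\sigma^2\|A\|_\HS^2$. The matrix of $\Pi_kA$ is $\mu_k\Psi_k^\top(K+\Gamma)^{-1}$. When $\Gamma=0$, the map $Q=I-AR$ is the $\HH$-orthogonal projection onto the functions vanishing on $X$.

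Define the bias coefficients $B_k$ and the \emph{effective ridge parameters} $\lambda_k$ by
\[
B_k=\frac1{N_k}\sum_{\psi\in\mathcal B_k}\|\psi-AR\psi\|^2,\qquad
\frac{\mu_k}{\mu_k+\lambda_k}=\frac1{N_k}\sum_{\psi\in\mathcal B_k}\langle AR\psi,\psi\rangle.
\]

We treat circles and the design of Proposition~\ref{sep} together. Put $J=\lceil10\gamma\rceil+12$ and $\nu=1/(nd)$. Let $U_i:\R^{2D}\to\R^{d+1}$, $i\le m$, be linear isometries. The $i$th \emph{cluster} consists of the points $U_iv_{it}$, $t\in\mathbb Z_{q_i}$, where
\[
v_{it}=D^{-1/2}\big(e^{2\pi\ii h_{ia}t/q_i}\big)_{a\le D}\in\mathbb C^D=\R^{2D}
\]
for some integers $h_{ia}$. Set $z_i=U_iv_{i0}$. We use two types of cluster:
\begin{itemize}
\item[(I)] $D=1$ and $h_{i1}=1$, which gives circles;
\item[(II)] $D=\lceil d^\eta\rceil$ for a fixed $0<\eta\le1/(2J)$, and $|\langle v_{it},v_{it'}\rangle|\le d^{-\eta/3}$ for $t\ne t'$.
\end{itemize}
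Put $S=(2D+1)^J\le d$, which is a constant for circles. Let $W_i\subset\R^{q_i}$ consist of the restrictions to cluster $i$ of polynomials of degree at most $J$. Let $P_W$ be the orthogonal projection onto $W=\bigoplus_iW_i$. Define $l$ by $d^l\le m<d^{l+1}$, so that $l\le\gamma$. Finally, write $\cos^j\phi=\sum_hc_{j,h}e^{\ii h\phi}$, where $c_{j,h}\ge0$ and $c_{j,h}=0$ for $|h|>j$.

\subsection{Eigenvalues, eigenfunctions and effective ridge parameters}

\begin{lemma}\label{eig}
We have $\sum_k\mu_kN_k\le1$. For fixed $k$, $N_k\asymp d^k$, $\mu_kN_k\to a_k$, $\sup_{j\ge k}\mu_j\asymp d^{-k}$, and $P_k(t)\to t^k$ uniformly on $[-1,1]$. If $d^k\le1/\lambda\le d^{k+1}$, then $\mathcal N_2(\lambda)\asymp d^k+\lambda^{-2}d^{-k-1}$.
\end{lemma}

\begin{proof}
We use $\Phi=\sum_k\mu_kN_kP_k$ and the standard identities
\begin{equation}\label{rec}
\frac{N_{k+1}}{N_k}=\frac{(2k+d+1)(k+d-1)}{(2k+d-1)(k+1)},\qquad
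tP_k=\frac{kP_{k-1}+(k+d-1)P_{k+1}}{2k+d-1}.
\end{equation}
By the second, $t^j$ is a convex combination of $P_0,\dots,P_j$ in which the weight of $P_j$ tends to one. Both limits follow, using dominated convergence. Also $\mu_j\le1/N_j\le1/N_k$ for $j\ge k$. Finally, $\mathcal N_2(\lambda)\le\sum_{j\le k}N_j+\lambda^{-2}\sup_{j>k}\mu_j$, and the terms of degrees $k$ and $k+1$ give the matching lower bound.
\end{proof}

\begin{lemma}\label{schur}
For fixed $X$ and $\Gamma$, the squared bias at $f$ under the design $OX$ is $\sum_kB_k\|\Pi_kf\|^2$.
\end{lemma}

\begin{proof}
The squared bias equals $\E_O\|(I-AR)(f\circ O)\|^2$. This quadratic form is rotation invariant and at most $2(1+n\|A\|_\op^2)\|f\|^2$. The $\Y_k$ are pairwise inequivalent irreducible representations. By Schur's lemma the form is block diagonal and scalar on each $\Y_k$. Taking the trace shows that the scalar is $B_k$.
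\end{proof}

Call $\varphi=(\varphi_i)\in\Y_k^n$ \emph{admissible} if $\sum_i\varphi_i(x_i)=N_k$.

\begin{lemma}\label{eff}
For all $X$, $\Gamma$ and $k$, we have $\lambda_k\ge0$ and
\begin{equation}\label{three}
B_k\ge\Big(\frac{\lambda_k}{\mu_k+\lambda_k}\Big)^2,\qquad
\|\Pi_kA\|_\HS^2\ge\frac{N_k}n\Big(\frac{\mu_k}{\mu_k+\lambda_k}\Big)^2,\qquad
\frac{N_k\mu_k}{\mu_k+\lambda_k}\le n.
\end{equation}
Moreover,
\begin{equation}\label{var}
N_k(\mu_k+\lambda_k)=\min_{\varphi\ \rm admissible}\ \sum_{i,i'}(K+\Gamma)_{ii'}\langle\varphi_i,\varphi_{i'}\rangle,
\end{equation}
and the minimizer satisfies $\sum_i\|\varphi_i\|^2=(1+\lambda_k/\mu_k)^2\|\Pi_kA\|_\HS^2$.
\end{lemma}

\begin{proof}
By definition, $N_k\mu_k/(\mu_k+\lambda_k)=\operatorname{tr}(\mu_k\Psi_k^\top(K+\Gamma)^{-1}\Psi_k)$. Since $K+\Gamma\succeq\mu_k\Psi_k\Psi_k^\top$, this trace is at most $\min\{n,N_k\}$. By Cauchy--Schwarz it is also at most $\|\Pi_kA\|_\HS\sqrt{nN_k}$. The bound on $B_k$ follows from $\|\psi-AR\psi\|\ge1-\langle AR\psi,\psi\rangle$ and Jensen's inequality.

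Identify $\varphi$ with an $n\times N_k$ matrix. Then \eqref{var} minimizes $\operatorname{tr}(\varphi^\top(K+\Gamma)\varphi)$ subject to $\operatorname{tr}(\varphi^\top\Psi_k)=N_k$. The solution is $(\mu_k+\lambda_k)(K+\Gamma)^{-1}\Psi_k$, which gives the remaining claims.
\end{proof}

The next lemma is the source of the converse.

\begin{lemma}\label{mono}
Under Assumption~\ref{A2}(a), $\lambda_{k+1}\le2L\lambda_k$ for all $X,\Gamma,k$. Under Assumption~\ref{A2}(b), fix $\delta>0$. If $k<k'\le\gamma+1$, $\lambda_k\le1$ and $\|A\|_\HS\le1$, then $\lambda_{k'}\le d^\delta\lambda_k+d^{-\gamma-1}$.
\end{lemma}

\begin{proof}
For admissible $\varphi$, define a $\Y_k$-valued measure and its moments by
\[
\omega(dx)=\sum_i\varphi_i\,\delta_{x_i}(dx)-Z_k^x\,\mu(dx),\qquad
e_j(\omega)=\Big\|\int x^{\otimes j}\otimes\omega(dx)\Big\|^2.
\]
The kernel acts on $\Y_k$ as multiplication by $\mu_k$, so
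\[
\sum_ja_je_j(\omega)=\iint\Phi(\langle x,x'\rangle)\langle\omega(dx),\omega(dx')\rangle
=\sum_{i,i'}K_{ii'}\langle\varphi_i,\varphi_{i'}\rangle-2\mu_kN_k+\mu_kN_k.
\]
Hence \eqref{var} becomes
\begin{equation}\label{energy}
N_k\lambda_k=\min_{\varphi\ \rm admissible}\Big\{\sum_ja_je_j(\omega)+\sum_i\Gamma_{ii}\|\varphi_i\|^2\Big\}.
\end{equation}

We now turn a competitor in degree $k$ into one in degree $k+1$. Regard harmonics as homogeneous polynomials, and define $\mathcal D:\Y_{k+1}\to\R^{d+1}\otimes\Y_k$ by $\mathcal D\psi=\nabla\psi/(k+1)$. The radial and tangential parts of $\nabla\psi$ have squared norms $(k+1)^2\|\psi\|^2$ and $(k+1)(k+d)\|\psi\|^2$. By \eqref{rec},
\[
\|\mathcal D\|_\op^2=\frac{2k+d+1}{k+1}\le\frac{2N_{k+1}}{N_k}.
\]
Euler's identity $\langle x,\nabla\psi(x)\rangle=(k+1)\psi(x)$ says that $\mathcal D^*(x\otimes Z_k^x)=Z_{k+1}^x$. The derivative of $Z_{k+1}^x/(k+1)$ in the fixed direction $x$ lies in $\Y_k$, is invariant under rotations fixing $x$, and takes the value $N_{k+1}$ at $x$. It therefore equals $(N_{k+1}/N_k)Z_k^x$.

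Put $\varphi_i'=\mathcal D^*(x_i\otimes\varphi_i)$. The last observation gives $\varphi_i'(x_i)=(N_{k+1}/N_k)\varphi_i(x_i)$, so $\varphi'$ is admissible in degree $k+1$. Its measure is $\omega'(dx)=\mathcal D^*(x\otimes\omega(dx))$. Consequently
\[
e_j(\omega')\le\|\mathcal D\|_\op^2\,e_{j+1}(\omega),\qquad\|\varphi'_i\|^2\le\|\mathcal D\|_\op^2\|\varphi_i\|^2.
\]
Starting from the minimizer in \eqref{energy} and repeating this step $r$ times, we obtain
\begin{equation}\label{shift}
N_k\lambda_{k+r}\le2^r\Big\{\sum_ja_je_{j+r}(\omega)+\sum_i\Gamma_{ii}\|\varphi_i\|^2\Big\}.
\end{equation}
Under (a), take $r=1$ and compare with \eqref{energy}.

Under (b), take $r=k'-k$. Choose $\eta'>0$ so small that $2^ra_j\le d^\delta a_{j+r}$ for $j\le d^{\eta'}$. These terms of \eqref{shift}, together with the penalty, contribute at most $d^\delta N_k\lambda_k$. Lemma~\ref{eff} gives $\sum_i\|\varphi_i\|^2\le4\mu_k^{-2}$. So every $e_j(\omega)$ is at most $(2\sqrt n/\mu_k+\sqrt{N_k})^2$, which is bounded by a fixed power of $d$. Smoothness gives $\sum_jj^ba_j<\infty$ for every $b$, so $\sum_{j>d^{\eta'}}a_j$ decays faster than any power of $d$. The remaining terms thus contribute at most $d^{-\gamma-1}$.
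\end{proof}

\subsection{Main proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{T1}]
\emph{Variance.} Lemmas~\ref{spike} and~\ref{eig} give
\[
\|A\|_\HS^2\le\|A\|_\op^2\sum_{k\le l}N_k+\|\Pi_{>l}A\|_\HS^2\lesssim\frac{d^l+m^2d^{-l-1}}n\asymp\frac{\mathcal N_2(1/m)}n.
\]
For the lower bound, use in \eqref{var} the competitor equal to $Z_k^{z_i}/m$ at each $z_i$ and zero at the other points. Before conditioning, the $z_i$ are independent and uniform. The diagonal terms sum to at most $N_k/m$, and the others have expected sum at most $\mu_kN_k$. Thus $\E\lambda_k\le1/m$ before conditioning, and $\E\lambda_k\le2/m$ after it. By \eqref{three} and Jensen's inequality,
\[
\E\|A\|_\HS^2\ge\mathcal N_2(2/m)/n\ge\mathcal N_2(1/m)/(4n).
\]

\emph{Bias, upper bound.} The design is rotation invariant. By Lemma~\ref{schur}, it suffices to show that $B_k\asymp(1+m\mu_k)^{-2}$ uniformly in $k$. The average of $\|R\psi\|^2$ over $\mathcal B_k$ is $n$, so $B_k\le2+2n\|A\|_\op^2\lesssim1$. For $\psi\in\mathcal B_k$, Lemma~\ref{vanish} gives
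\[
m\|Q\psi\|^2\lesssim\|Q\psi\|_\HH^2=\langle Q\psi,\psi\rangle_\HH=\mu_k^{-1}\langle Q\psi,\psi\rangle\le\mu_k^{-1}\|Q\psi\|.
\]
Hence also $B_k\lesssim(m\mu_k)^{-2}$.

\emph{Bias, lower bound.} If $k>J$, then $N_k\ge2n$, and \eqref{three} gives $B_k\ge1/4$. Let $k\le J$ and $\psi\in\mathcal B_k$, so that $y=R\psi\in W$. With $G$ and $\mathcal E$ from Lemma~\ref{spike}, put $f_\psi=\psi-Gy$. Then $Qf_\psi=\psi-Gy+A\mathcal Ey$, so
\[
1-O(\nu\|y\|)\le\langle Qf_\psi,\psi\rangle=\mu_k\langle f_\psi,Q\psi\rangle_\HH\le\mu_k\|f_\psi\|_\HH\|Q\psi\|_\HH.
\]
Average over $\mathcal B_k$. The left side averages to at least $1/2$. The average of $\mu_k\|f_\psi\|_\HH^2$ is $O(1+m\mu_k)$ by Lemma~\ref{spike}(iii), and that of $\mu_k\|Q\psi\|_\HH^2$ is $\lambda_k/(\mu_k+\lambda_k)$. Cauchy--Schwarz yields $\lambda_k/(\mu_k+\lambda_k)\gtrsim(1+m\mu_k)^{-1}$. Now apply \eqref{three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
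By \eqref{three}, $\lambda_j\ge\mu_j$ whenever $N_j\ge2n$. Let $k$ be the least index such that $\lambda_j\ge\mu_j$ for all $j\ge k$. Then $k\le\gamma+1$. Put $\lambda=\lambda_k$.

With the convention $N_{-1}=0$, Lemma~\ref{eig} gives
\[
\mathcal N_2(\lambda)\le\sum_{j<k}N_j+\lambda^{-2}\sup_{j\ge k}\mu_j\lesssim N_{k-1}+\frac{N_k\mu_k^2}{\lambda^2}\le4n\|A\|_\HS^2.
\]
The last step uses \eqref{three}, together with $\lambda_k\ge\mu_k$ and, if $k\ge1$, $\lambda_{k-1}<\mu_{k-1}$. This proves the variance bound. Also $n\ge N_k\mu_k/(2\lambda)$, so $\lambda\gtrsim1/n$.

For $j\ge k$ we have $B_j\ge1/4$. For $j<k$, Lemma~\ref{mono} gives $\lambda_j\ge(2L)^{-k}\lambda$ under (a). Under (b), either $\lambda_j>1$ and $B_j\ge1/4$, or $\lambda_j\ge d^{-\delta/2}(\lambda-d^{-\gamma-1})\gtrsim d^{-\delta/2}\lambda$. The bias bound follows from \eqref{three} and Lemma~\ref{schur}.

If $\Gamma=0$, the competitor $(Z_k^{x_1},0,\dots,0)$ in \eqref{var} shows that $\lambda\le1$. Replacing $\lambda$ by $\max\{\lambda,1/n\}$ changes only the constants.
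\end{proof}

\begin{proof}[Proof of Corollary~\ref{C} and of \eqref{region}]
Choose a polynomial $f_0\in\mathcal F_s$ with $\|\Pi_kf_0\|^2=\mu_k^s/(\gamma+2)$ for $k\le\gamma+1$. Let $\lambda=d^{-j-u}\ge1/n$, with an integer $j\ge0$ and $0\le u\le1$. Lemma~\ref{eig} gives
\[
\mathcal M_2(\lambda,f_0)\asymp\sup_{f\in\mathcal F_s}\mathcal M_2(\lambda,f)\asymp d^{-j\tilde s-\min\{2u,\tilde s\}},\qquad
\frac{\mathcal N_2(\lambda)}n\asymp d^{-\gamma+j+(2u-1)_+}.
\]
For $j=p$, the sum of these two terms has decay exponent $p\tilde s+\min\{2u,\tilde s,g,g+1-2u\}$. Its maximum is $\zeta$, attained at $u=\min\{g/2,(g+1)/4\}$. For this choice $p+u<\gamma$, so $m\le n$. For $j<p$, the bias exponent is at most $p\tilde s\le\zeta$. For $j>p$, the variance exponent is at most $p\tilde s+g-1\le\zeta$. For $\lambda>1$, $\mathcal M_2(\lambda,f_0)\gtrsim1$.

Theorem~\ref{T1} now gives the rate on circles. For any design and any $\Gamma(X)$, the worst-case risk is at least the average risk at $f_0\circ O$. Conditionally on $X$, this is the risk of the design $OX$ at $f_0$. Theorem~\ref{T2} gives the lower bounds, the case of conditional variance above $\sigma^2$ being trivial.

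For $s\le2$ we have $(p,g)=(p_*,g_*)$, so $\zeta<\zeta_*$ exactly when $1<g<2s-1$. For $s>2$, optimality means that some integer $k$ satisfies $\gamma-k\le\zeta$ and $ks\le\zeta$. If $g>1$, the first condition forces $k\ge p+1$, and then $ks>2p+2\ge\zeta$. If $g\le1$, it forces $k\ge p$, and the second condition can be met exactly when $p(1+s)\le\gamma$. This is \eqref{region}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The risk of $\hat f_{\rm inter}$ depends on the noise only through $\sigma^2$, so Proposition~\ref{MM} gives the lower bound. For the upper bound, put $N=\sum_{k\le p}N_k\sim N_p$ and $\Psi=(\Psi_0,\dots,\Psi_p)$. Let $\Sigma$ be the corresponding diagonal matrix of eigenvalues. Our choice of $u$ gives
\[
l=p,\qquad N=o(m),\qquad m=o(n),\qquad m^2d^{-p-1}=o(N).
\]
Write $K=\Psi\Sigma\Psi^\top+K^\circ+\Delta$. Here $K^\circ$ and $\Delta$ contain the within-circle and between-circle entries of the kernel $\Phi_{>p}=\sum_{k>p}\mu_kN_kP_k$.

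\emph{Step 1: second moments.} We work before conditioning, which at most doubles nonnegative expectations. Let $r_i$ be the length of the projection of $z_i$ on $\ker\Omega$, so that $\E r_i^b=O(d^{-b/2})$ for each $b$. The difference $x_i(\theta)-e^{\theta\Omega}z_i$ is a vector in $\ker\Omega$ of length at most $2r_i$, plus a vector of length at most $r_i^2$.

Hence, for $x,x'$ on circles $i\ne i'$, we have $\langle x,x'\rangle=\tau+O(r_i^2+r_{i'}^2)$, where $\tau$ is the inner product of two independent uniform points. The moments of $\sqrt d\langle x,x'\rangle$ and $\sqrt d\,\tau$ both converge to the standard Gaussian moments, whose moment matrices are positive definite. So, uniformly over such pairs and over polynomials $\chi$ of degree at most $p+1$,
\begin{equation}\label{mom}
\E\chi(\langle x,x'\rangle)^2=(1+o(1))\,\E\chi(\tau)^2.
\end{equation}
At most $2n^2/m$ ordered pairs lie on a common circle. Using $\operatorname{tr}\Psi^\top\Psi=nN$ and $\E P_k(\tau)P_{k'}(\tau)=\mathbf 1_{k=k'}/N_k$, we get
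\begin{align}
\E\|I-\Psi^\top\Psi/n\|_\HS^2&=n^{-2}\,\E\|\Psi\Psi^\top\|_\HS^2-N\le2N^2/m+o(N)=o(N),\label{m1}\\
\E\|\Psi_{p+1}\Psi_{p+1}^\top/N_{p+1}\|_\HS^2&\lesssim n^2/m,\qquad\qquad\E\|\Delta\|_\HS^2\lesssim n^2d^{-p-1}.\label{m2}
\end{align}
For the last bound, put $F(t)=\sum_{j>p}a_jt^j$, so that $|F(t)|\le|t|^{p+1}$. Then $\Phi_{>p}=F-\chi_F$, where $\chi_F$ is the orthogonal projection of $F$, under the law of $\tau$, onto polynomials of degree at most $p$. Apply \eqref{mom} to $t^{p+1}$ and to $\chi_F$.

\emph{Step 2: the matrix $K^\circ$ nearly preserves the range of $\Psi$.} Let $\kappa_h=\sum_{j>p}a_jc_{j,h}>0$. Let $M$ act on each circle by multiplying frequency $h$ by $1/\kappa_h$ for $|h|\le J$, and the other frequencies by zero. The blocks of $K^\circ$ are circulant, $q_i\sim n/m\to\infty$, and $\Phi_{>p}\to F$ uniformly. Therefore
\begin{equation}\label{MK}
\|(m/n)MK^\circ-P_W\|_\op\to0.
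\end{equation}
Let $\boldsymbol\psi(x)$ be the row of all basis harmonics of degree at most $p$. Put $\ell(\phi)=\frac1{2\pi}\sum_{|h|\le J}\kappa_h^{-1}e^{\ii h\phi}$. The row of $M\Psi$ at $x_i(\theta)$ is $\int_0^{2\pi}\ell(\phi)\boldsymbol\psi(x_i(\theta+\phi))\,d\phi$.

Replace $x_i(\theta+\phi)$ by $e^{\phi\Omega}x_i(\theta)$. This moves the point by $O(r_i)$. Since rotations preserve degree, the columns of the new matrix lie in the range of $\Psi$. Also $\|\boldsymbol\psi(x)-\boldsymbol\psi(x')\|^2\lesssim N\|x-x'\|^2$, because $|P_k'|\le k^2$. Writing $P_\Psi$ for the projection onto that range, we conclude that
\begin{equation}\label{inv}
\E\|(I-P_\Psi)M\Psi\|_\HS^2\lesssim nN/d.
\end{equation}

\emph{Step 3: variance.} From now on we use the conditioned law. Let $H=\Sigma\Psi^\top K^{-1}$ be the matrix of $\Pi_{\le p}A$. Lemma~\ref{spike} gives
\[
\|H\|_\op^2\lesssim1/n,\qquad\|H(I-P_W)\|_\op\lesssim\nu,\qquad\|\Pi_{>p}A\|_\HS^2=o(N/n).
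\]
The symmetric matrix $\Xi=(I-H\Psi)\Sigma$ is a compression of $\iota Q\iota^*$, where $\iota:\HH\to L^2$ is the inclusion. Lemma~\ref{vanish} gives $\|\Xi\|_\op\lesssim1/m$, and hence $\|I-H\Psi\|_\op=o(1)$.

The identity $KH^\top=\Psi\Sigma$ can be rewritten as $K^\circ H^\top=\Psi\Xi-\Delta H^\top$. Multiply it by $(m/n)(I-P_\Psi)M$. By \eqref{m2}, \eqref{MK} and \eqref{inv},
\[
\E\|(I-P_\Psi)H^\top\|_\HS^2\lesssim\frac N{nd}+\frac{m^2}{nd^{p+1}}+o(N/n)=o(N/n).
\]
Comparing eigenvalues gives $\|P_\Psi-\Psi\Psi^\top/n\|_\HS\le\|I-\Psi^\top\Psi/n\|_\HS$, so
\[
\|P_\Psi H^\top\|_\HS^2\le\frac1n\|H\Psi\|_\HS^2+\|H^\top H\|_\HS\|I-\Psi^\top\Psi/n\|_\HS.
\]
The first term is $(1+o(1))N/n$. The second has mean $o(N/n)$, by \eqref{m1} and $\|H^\top H\|_\HS\lesssim\sqrt N/n$. Thus the variance is at most $(1+o(1))\sigma^2N_p/n$.

\emph{Step 4: bias.} By Lemma~\ref{schur}, the worst squared bias is $\sup_k\mu_k^s\,\E B_k$. By the proof of Theorem~\ref{T1}, the terms with $k\le p$ are $O(d^{-ps-2u})$, and those with $k\ge p+2$ are $O(d^{-(p+2)s})$. Both are $o(\mathcal P)$. Finally,
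\[
\frac{\|A\Psi_{p+1}\|_\HS^2}{N_{p+1}}\le\|A\|_\op\|A\|_\HS\Big\|\frac{\Psi_{p+1}\Psi_{p+1}^\top}{N_{p+1}}\Big\|_\HS
\]
has mean $O(\sqrt{N/m})=o(1)$ by \eqref{m2}. Hence $\E B_{p+1}\le1+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sep}]
Take $\eta=\min\{1,\delta\}/(4J)$. If the $h_{ia}$ are independent and uniform in $\mathbb Z_{q_i}$, then for $t\ne t'$, $\langle v_{it},v_{it'}\rangle$ is an average of $D$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, some choice satisfies (II). Fix it, take independent Haar isometries $U_i$, and condition on (G1) and (G2).

All inner products between distinct points are then at most $d^{-\eta/3}$ in absolute value. For a fixed integer $r>3\gamma/\eta$, Gershgorin's theorem gives
\begin{equation}\label{gersh}
K\succeq a_r(\langle x_i,x_j\rangle^r)_{ij}\succeq(a_r/2)I.
\end{equation}
By Lemma~\ref{spike}, the upper bounds in the proof of Theorem~\ref{T1} hold with an extra factor $S^4\lesssim d^\delta$. Choose $m$ as in Corollary~\ref{C}.
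\end{proof}

\begin{proof}[Proof of Proposition~\ref{MM}]
Write $k=p_*$ and fix $\alpha\in(0,1)$. Put $t_0^2=\alpha\mu_k^s/N_k$ and $t_1^2=(1-\alpha)\mu_{k+1}^s/N_{k+1}$. Give $f^*$ independent coefficients: with density $t_0^{-1}\cos^2(\pi x/2t_0)$ on $[-t_0,t_0]$ in degree $k$, uniform on $\{\pm t_1\}$ in degree $k+1$, and zero otherwise. Then $f^*\in\mathcal F_s$.

Given $X$ and all other coefficients, the coefficient of $\psi$ is observed with Gaussian noise of precision $I_\psi=\|R\psi\|^2/\sigma^2$. In degree $k$, the van Trees inequality bounds its Bayes risk below by $(I_\psi+\pi^2/t_0^2)^{-1}$. In degree $k+1$, with likelihoods $p_\pm$, its Bayes risk is
\[
t_1^2\int\frac{2p_+p_-}{p_++p_-}\ge t_1^2\Big(\int\sqrt{p_+p_-}\Big)^2=t_1^2e^{-t_1^2I_\psi}.
\]
In each degree the average of $I_\psi$ is $n/\sigma^2$, whatever $X$ is. By convexity, the total risk is at least
\[
\frac{N_k}{n/\sigma^2+\pi^2/t_0^2}+(1-\alpha)\mu_{k+1}^s\,e^{-nt_1^2/\sigma^2}.
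\]
Here $nt_0^2\asymp d^{g_*}\to\infty$ and $nt_1^2\asymp d^{g_*-1-s}$. Taking $\alpha=1/2$ gives the first claim. Letting $d\to\infty$ and then $\alpha\to0$ gives the second.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{event}
For random circles, and for type (II) clusters with independent Haar $U_i$, conditions (G1) and (G2) hold together with probability at least $1/2$.
\end{lemma}

\begin{proof}
Condition on $U_{i'}$, and on $\Omega$ in the case of circles. Each column of $U_i$ is then uniform on the unit sphere of a space of dimension at least $d$. So an entry of $U_i^\top U_{i'}$ exceeds $d^{-1/4}/(2D)$ in absolute value with probability at most $2e^{-\sqrt d/(8D^2)}$. A union bound gives (G1) with probability $1-o(1)$.

The $z_i$ are independent and uniform. Symmetrization and the contraction principle, with independent signs $\xi_i$, give
\[
\E\sup_{\|f\|_\HH\le1}\Big|\|f\|_{L^1}-\frac1m\sum_i|f(z_i)|\Big|\le\frac4m\,\E\Big\|\sum_i\xi_i\Phi(\langle z_i,\cdot\rangle)\Big\|_\HH\le\frac4{\sqrt m}.
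\]
By Markov's inequality, (G2) has probability at least $3/4$.
\end{proof}

\begin{lemma}\label{vanish}
Under (G2), every $f\in\HH$ that vanishes on $X$ satisfies $\|f\|^2\lesssim\|f\|_\HH^2/m$.
\end{lemma}

\begin{proof}
Let $\|f\|_\HH=1$ and $f_1=\Pi_{\le l}f$. Then $\|f-f_1\|^2\le\sup_{k>l}\mu_k\lesssim1/m$, so (G2) gives $\|f_1\|_{L^1}\lesssim m^{-1/2}$. Beckner's inequality \cite{B} states that $\|\psi\|_{L^4}\le3^{k/2}\|\psi\|$ for $\psi\in\Y_k$. Hence $\|f_1\|_{L^4}\lesssim\|f_1\|$. H\"older's inequality $\|f_1\|\le\|f_1\|_{L^1}^{1/3}\|f_1\|_{L^4}^{2/3}$ now gives $\|f_1\|\lesssim\|f_1\|_{L^1}$.
\end{proof}

The last lemma fits arbitrary labels by a function with negligible $L^2$ norm. Its $\HH$-norm may be very large, but the part responsible for this is annihilated by $Q$.

\begin{lemma}\label{spike}
Consider clusters of type (I) or (II) that satisfy (G1) and (G2), and let $\Gamma=0$. There is a linear map $G:\R^n\to\HH$ such that, with $\mathcal E=RG-I$,
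\begin{itemize}
\item[(i)] $QGy=0$ for $y\perp W$;
\item[(ii)] $\|G\|_\op\le\nu$ and $\|\mathcal E\|_\op\le\nu$;
\item[(iii)] $\|Gy\|_\HH^2\lesssim S^3(m/n)\|y\|^2$ for $y\in W$.
\end{itemize}
Moreover,
\[
\|A\|_\op^2\lesssim\frac{S^3}n,\qquad\|\Pi_{>l}A\|_\HS^2\lesssim\frac{S^4m^2}{nd^{l+1}},\qquad\|A(I-P_W)\|_\op\le\nu(1+\|A\|_\op).
\]
\end{lemma}

\begin{proof}
Put $\rho_i(x)=\|U_i^\top x\|$. For each cluster we construct a linear map $G_i$ that interpolates any $y\in\R^{q_i}$ on that cluster and satisfies
\begin{equation}\label{decay}
|G_iy(x)|\lesssim d\sqrt n\,\rho_i(x)^J\|y\|.
\end{equation}

\emph{Labels in $W_i$.} Consider monomials of degree at most $J$ in the complex coordinates of $\sqrt D\,U_i^\top x$ and their conjugates. There are at most $S$ of them. Each restricts to a character of $\mathbb Z_{q_i}$ and has a coefficient tensor of norm at most $(2D)^{J/2}\le S^{1/2}$. These characters span the complexification of $W_i$, so $\dim W\le Sm$.

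Choose one monomial for each such character. Expand $y\in W_i$ in characters and take real parts. By Parseval and Cauchy--Schwarz, $y$ is the restriction of $\sum_{j\le J}\langle T_{ij},x^{\otimes j}\rangle$, where
\[
T_{ij}\in(\operatorname{ran}U_i)^{\otimes j},\qquad\sum_j\|T_{ij}\|\le S\|y\|/\sqrt{q_i}.
\]
Define $G_iy=\rho_i^{2J}\sum_j\langle T_{ij},x^{\otimes j}\rangle$. Since $\rho_i=1$ on the cluster, this function interpolates $y$, and it satisfies \eqref{decay}.

\emph{Labels orthogonal to $W_i$.} Let $G_iy$ be the kernel interpolant of $y$ on cluster $i$ alone. It lies in the span of the kernel functions at the design points, so $QG_iy=0$.

For a circle, write $U_i^\top x=\rho(\cos\phi,\sin\phi)$. The interpolant of the character $t\mapsto e^{2\pi\ii ht/q_i}$ is
\[
\frac{\sum_ja_j\rho^j\sum_{h'\equiv h}c_{j,h'}e^{\ii h'\phi}}{\sum_ja_j\sum_{h'\equiv h}c_{j,h'}},
\]
where the congruence is modulo $q_i$. Indeed, the numerator is $q_i^{-1}\sum_te^{2\pi\ii ht/q_i}\Phi(\langle x,U_iv_{it}\rangle)$, and the quotient takes the required values. If the character is orthogonal to $W_i$, then every $h'\equiv h$ has $|h'|>J$, so only $j>J$ contribute. Since $a_jc_{j,h'}\ge0$, the quotient has modulus at most $\rho^J$. Summing over characters gives $|G_iy|\le\rho_i^J\|y\|$.

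For type (II), the kernel matrix $K_i$ of the cluster is circulant, so $\beta=K_i^{-1}y$ is also orthogonal to $W_i$. The Taylor terms of degree at most $J$ in $\sum_t\beta_t\Phi(\langle x,U_iv_{it}\rangle)$ therefore vanish. By \eqref{gersh}, which uses only (II) and (G1), $|G_iy|\le\rho_i^J\sum_t|\beta_t|\lesssim\sqrt n\,\rho_i^J\|y\|$. This proves \eqref{decay}.

\emph{Combining the clusters.} For $y=(y^{(1)},\dots,y^{(m)})$, let $Gy=\sum_iG_iy^{(i)}$. Then (i) holds. We have $\|\rho_i^J\|\lesssim(D/d)^{J/2}\le d^{-J/4}$. By (G1), $\rho_i^J\le d^{-J/4}$ on the other clusters. So both norms in (ii) are $O(d^{1-J/4}n^{3/2})$, which is $o(\nu)$ by the choice of $J$.

For (iii), fix $j\le J$ and put $\widetilde T_i=T_{ij}\otimes(U_iU_i^\top)^{\otimes J}$. This tensor lies in $(\operatorname{ran}U_i)^{\otimes(j+2J)}$ and has norm at most $S^{1/2}\|T_{ij}\|$. By (G1), $|\langle\widetilde T_i,\widetilde T_{i'}\rangle|\le d^{-J/2}\|\widetilde T_i\|\|\widetilde T_{i'}\|$ for $i\ne i'$. Since $q_i\ge n/(2m)$,
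\[
\Big\|\sum_i\widetilde T_i\Big\|^2\le(1+md^{-J/2})\sum_i\|\widetilde T_i\|^2\lesssim S^3\frac mn\|y\|^2.
\]
The feature map $x\mapsto(\sqrt{a_r}\,x^{\otimes r})_r$ shows that $\|\langle T,x^{\otimes r}\rangle\|_\HH\le a_r^{-1/2}\|T\|$. Summing over $j\le J$ proves (iii).

\emph{Bounds on $A$.} By (i), $ARG=G-QGP_W$. Hence
\[
A=(G-QGP_W)(I+\mathcal E)^{-1}.
\]
Lemma~\ref{vanish} and (iii) give $\|QGP_W\|_\op^2\lesssim S^3/n$. Since $\dim W\le Sm$ and $\|\Pi_{>l}f\|^2\lesssim d^{-l-1}\|f\|_\HH^2$, we also have $\|\Pi_{>l}QGP_W\|_\HS^2\lesssim S^4m^2/(nd^{l+1})$. The contribution $\|G\|_\HS^2\le n\nu^2=1/(nd^2)$ is absorbed in both bounds. Finally, for $y\perp W$, (i) gives $Ay=Gy-A\mathcal Ey$, which proves the last claim.
\end{proof}

\end{document}
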